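# A Short Proof of Strong Convergence for Hybrid Forward-Backward Algorithms with Linesearch

Claude

*Autonomous unpublished manuscript*

**Abstract :** Kankam, Pholasa and Cholamjiak proved that their hybrid and shrinking forward-backward algorithms converge strongly to the minimizer of $f+g$ nearest to the starting point. Here $f$ and $g$ are proper, lower semicontinuous and convex on a Hilbert space, $\operatorname{dom}g$ is closed, $f$ is differentiable around $\operatorname{dom}g$, a minimizer exists, and the linesearch returns stepsizes bounded away from zero. We give one short proof for both algorithms. It shows directly that the iterates form a Cauchy sequence, and it uses neither the weak topology nor any continuity property of $\nabla f$. We also show that the bound on the stepsizes can be omitted when, as those authors assume, $\nabla f$ is uniformly continuous and bounded on bounded subsets of $\operatorname{dom}g$.

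**Keywords :** forward-backward algorithm; hybrid projection method; linesearch; strong convergence; Hilbert space.

**2020 Mathematics Subject Classification :** 47J25; 65K05; 90C25.

## 1 Introduction

Let $H$ be a real Hilbert space. We consider the problem

$$\min_{x\in H}\ f(x)+g(x), \tag{1.1}$$

in which $f,g:H\to\mathbb R\cup\{+\infty\}$ are proper, lower semicontinuous and convex, and $f$ is differentiable around $\operatorname{dom}g$. The forward-backward method for (1.1) iterates the map

$$J(x,t)=\operatorname{prox}_{tg}(x-t\nabla f(x)),\qquad t>0. \tag{1.2}$$

Its classical analysis takes $\nabla f$ to be Lipschitz continuous and, in general, gives only weak convergence [1].

A way to force strong convergence goes back to Haugazeau [2] and was developed in [3, 4]. In 2003, Nakajo and Takahashi [5] used it for nonexpansive mappings in the following form, called the hybrid projection method. Given a closed convex set $C$ and a point $y^k$ computed from $x^k$, one sets

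$$\begin{cases}
C_k=\{z\in C:\|y^k-z\|\le\|x^k-z\|\},\\
Q_k=\{z\in C:\langle z-x^k,x^0-x^k\rangle\le0\},\\
x^{k+1}=P_{C_k\cap Q_k}(x^0).
\end{cases} \tag{1.3}$$

In 2008, Takahashi, Takeuchi and Kubota [6] studied the shrinking projection method, which projects $x^0$ onto $C_0\cap\dots\cap C_k$ instead. For methods with nested sets such as these, one can show directly that $(x^k)$ is a Cauchy sequence; see Su, Shang and Wang [7] and Bauschke, Chen and Wang [8]. The sets in (1.3) need not be nested, and the usual analysis of (1.3) goes through weak cluster points.

In 2016, Bello Cruz and Nghia [9] chose the stepsize in (1.2) by a linesearch and obtained weak convergence without Lipschitz continuity. In 2019, Kankam, Pholasa and Cholamjiak [10] combined this linesearch with both projection methods. They proved strong convergence under conditions (A1)–(A3) of Section 3, assuming that a minimizer exists and that the stepsizes are bounded away from zero.

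Their proof for the hybrid method uses weak compactness, the uniform continuity of $\nabla f$, the demiclosedness of $\partial(f+g)$, the weak lower semicontinuity of the norm and the Kadec-Klee property. The shortest alternative we know from the literature is to insert the estimates of [9] into the weak-to-strong principle of Bauschke and Combettes [4, Theorem 3.5] (see also [11]). Written out in full, that argument must still extract weak cluster points, show that they are minimizers, and pass from weak to strong convergence.

In this paper we remove all three stages by one observation: *each $Q_k$ contains a sublevel set of $f+g$ at a level strictly above the minimum.* This comes from the same induction that shows the algorithm to be well-defined. Since $(y^l)$ is a minimizing sequence, it eventually stays in each $Q_k$. The Cauchy argument for nested sets then works for the unmodified hybrid method. We have not found this argument in earlier work. The other ingredients are known; they are proved here in full and credited in Remark 3.3.

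Section 2 recalls three elementary inequalities. Section 3 proves both theorems of [10]. Section 4 is a supplement showing that the stepsize condition is redundant under (A1)–(A3). Section 5 concludes the paper.

## 2 Preliminaries

If $C\subset H$ is nonempty, closed and convex, every $x\in H$ has a unique nearest point $P_C(x)$ in $C$, and

$$\langle z-P_C(x),\,x-P_C(x)\rangle\le0\qquad\forall z\in C. \tag{2.1}$$

If the convex function $f$ is differentiable at $x$, then

$$f(x)-f(z)\le\langle\nabla f(x),x-z\rangle\qquad\forall z\in H. \tag{2.2}$$

For $t>0$, the proximal operator $\operatorname{prox}_{tg}=(I+t\,\partial g)^{-1}$ is a single-valued map from $H$ into $\operatorname{dom}g$. By the definition of the subdifferential $\partial g$, the point $y=J(x,t)$ satisfies

$$g(y)-g(z)\le\Big\langle\frac{x-y}{t}-\nabla f(x),\,y-z\Big\rangle\qquad\forall z\in H. \tag{2.3}$$

These facts can be found in [12]. They are the only results we quote.

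## 3 Main Results

We separate the standing assumptions of [10] into three conditions.

**(A1)** The functions $f,g:H\to\mathbb R\cup\{+\infty\}$ are proper, lower semicontinuous and convex, and $\operatorname{dom}g$ is a closed subset of $\operatorname{dom}f$.

**(A2)** $f$ is Fréchet differentiable on an open neighborhood of $\operatorname{dom}g$.

**(A3)** On each bounded subset of $\operatorname{dom}g$, the map $\nabla f$ is uniformly continuous and bounded.

Condition (A3) is not used until Section 4. As in [10], the solution set $\Omega$ of (1.1) is assumed to be nonempty. It is closed and convex by (A1). Put

$$F=f+g-\min(f+g),\qquad \Omega_\varepsilon=\{z\in H:F(z)\le\varepsilon\}\quad(\varepsilon>0).$$

Then $F\ge0$ is lower semicontinuous, and $\Omega\subset\Omega_\varepsilon\subset\operatorname{dom}g$.

**Algorithm 3.1** ([10]). *Fix $x^0\in\operatorname{dom}g$, $\sigma>0$, $\theta\in(0,1)$ and $\delta\in(0,\frac12)$. For $k=0,1,2,\dots$ do the following.*

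*(step 1) Let $\alpha_k$ be the largest $t\in\{\sigma,\sigma\theta,\sigma\theta^2,\dots\}$ for which*

$$t\,\|\nabla f(J(x^k,t))-\nabla f(x^k)\|\le\delta\,\|J(x^k,t)-x^k\|. \tag{3.1}$$

*(step 2) Put $y^k=J(x^k,\alpha_k)$.*

*(step 3) Form the closed convex sets*

$$C_k=\{z\in\operatorname{dom}g:\|y^k-z\|\le\|x^k-z\|\},\qquad Q_k=\{z\in\operatorname{dom}g:\langle z-x^k,x^0-x^k\rangle\le0\}.$$

*(step 4) Put $x^{k+1}=P_{C_k\cap Q_k}(x^0)$.*

**Theorem 3.1.** *Let (A1) and (A2) hold and let $\Omega\ne\emptyset$. Suppose that, for some $\alpha>0$, the linesearch returns a stepsize $\alpha_k\ge\alpha$ at every iteration. Then the sequence $(x^k)$ of Algorithm 3.1 is well-defined and converges strongly to $\bar x=P_\Omega(x^0)$.*

*Proof.* Write $u^k=x^k-y^k$, $r_k=\|x^k-x^0\|$ and $d=\|\bar x-x^0\|$. Expanding the squares shows that, for $z\in\operatorname{dom}g$,

$$z\in C_k\iff\langle u^k,x^k-z\rangle\ge\tfrac12\|u^k\|^2, \tag{3.2}$$

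$$z\in Q_k\iff\|z-x^k\|^2\le\|z-x^0\|^2-r_k^2. \tag{3.3}$$

**Step 1** *Show that, whenever $x^k$ is defined,*

$$\langle u^k,x^k-z\rangle\ge(1-\delta)\|u^k\|^2+\alpha_k\big(F(y^k)-F(z)\big)\qquad\forall z\in\operatorname{dom}g. \tag{3.4}$$

Bound $f(y^k)-f(x^k)$ and $f(x^k)-f(z)$ by (2.2), bound $g(y^k)-g(z)$ by (2.3), and add. This gives

$$\alpha_k\big(F(y^k)-F(z)\big)\le\langle u^k,y^k-z\rangle+\alpha_k\langle\nabla f(x^k)-\nabla f(y^k),u^k\rangle.$$

The first term on the right equals $\langle u^k,x^k-z\rangle-\|u^k\|^2$. The second is at most $\delta\|u^k\|^2$ by (3.1).

**Step 2** *Show that, for each $k$, the point $x^k$ is defined and $\Omega_\varepsilon\subset Q_k$ for some $\varepsilon>0$.*

This holds for $k=0$, since $Q_0=\operatorname{dom}g$. Suppose it holds for $k$. After decreasing $\varepsilon>0$, we also have $\Omega_\varepsilon\subset C_k$. Indeed, if $u^k=0$ then $C_k=\operatorname{dom}g$. Otherwise any $\varepsilon\le(\frac12-\delta)\|u^k\|^2/\alpha_k$ will do, by (3.2), (3.4) and $F(y^k)\ge0$. So $C_k\cap Q_k$ is nonempty, $x^{k+1}$ is defined, and (2.1) gives $\Omega_\varepsilon\subset C_k\cap Q_k\subset Q_{k+1}$.

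**Step 3** *Show that $u^k\to0$ and $F(y^k)\to0$.*

Since $\bar x\in Q_k$, (3.3) gives $r_k\le d$ and $\|x^k-\bar x\|\le d$. Since $x^{k+1}\in C_k\cap Q_k$, (3.2), the Cauchy-Schwarz inequality and (3.3) give

$$\tfrac14\|u^k\|^2\le\|x^{k+1}-x^k\|^2\le r_{k+1}^2-r_k^2. \tag{3.5}$$

Hence $(r_k)$ is nondecreasing with a limit $r\le d$, and $u^k\to0$. Now (3.4) with $z=\bar x$, together with $\alpha_k\ge\alpha$, yields

$$0\le F(y^k)\le d\,\|u^k\|/\alpha_k\to0. \tag{3.6}$$

**Step 4** *Show that $(x^k)$ is a Cauchy sequence with limit $\bar x$.*

Fix $k$. By Steps 2 and 3, $y^l\in Q_k$ for all large $l$. Put $z=y^l$ in (3.3) and use $x^l-y^l\to0$ to get

$$\limsup_{l\to\infty}\|x^l-x^k\|^2\le r^2-r_k^2. \tag{3.7}$$

The right side tends to $0$ as $k\to\infty$, so $(x^k)$ is a Cauchy sequence. Let $w$ be its limit. Then $y^k\to w$, so $F(w)=0$ by (3.6) and lower semicontinuity. Thus $w\in\Omega$ and $\|w-x^0\|=r\le d$, which forces $w=\bar x$. $\square$

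The same proof covers the shrinking projection method.

**Algorithm 3.2** ([10]). *Put $D_0=\operatorname{dom}g$ and run Algorithm 3.1 with (step 4) replaced by*

$$D_{k+1}=D_k\cap C_k,\qquad x^{k+1}=P_{D_{k+1}}(x^0).$$

**Theorem 3.2.** *Under the assumptions of Theorem 3.1, with the stepsize condition imposed on Algorithm 3.2, the sequence $(x^k)$ of Algorithm 3.2 is well-defined and converges strongly to $P_\Omega(x^0)$.*

*Proof.* Step 1 is unchanged. As in Step 2, each $C_k$ contains some $\Omega_\varepsilon$. By induction so does each $D_k$, and the sequence is well-defined. Since $x^k=P_{D_k}(x^0)$, (2.1) gives $D_k\subset Q_k$. Therefore $Q_k$ contains some $\Omega_\varepsilon$ and $x^{k+1}\in C_k\cap Q_k$. Steps 3 and 4 use nothing else about the projection step. $\square$

**Remark 3.3.** Inequality (3.4) is a rearrangement of [9, Proposition 4.1(i)], which is also (3.10) of [10]. Estimate (3.6) is the analogue of [9, (18)]. The inclusion $C_k\cap Q_k\subset Q_{k+1}$ and estimate (3.5) are standard for Haugazeau's method [4, 5]. Step 4 is modeled on the Cauchy arguments for nested sets in [7, 8] and [10, Theorem 3.2].

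The difference lies in Step 2. In [10], the margin $(\frac12-\delta)\|u^k\|^2$ between (3.4) and (3.2) is discarded, which gives only $\Omega\subset Q_k$. Keeping it gives $\Omega_\varepsilon\subset Q_k$, and then (3.7) replaces the whole weak convergence argument.

## 4 The Stepsize Condition

We now use (A3) to show that the linesearch always stops and that no lower bound on the stepsizes is needed. The next lemma and the finite termination are known [9, Lemmas 2.4 and 3.1]. The idea of examining the last rejected stepsize is taken from the proof of [9, Theorem 4.2].

**Lemma 4.1.** *Let (A1) and (A2) hold. For $x\in\operatorname{dom}g$, $t>0$ and $\theta\in(0,1)$,*

$$\theta\|x-J(x,t)\|\le\|x-J(x,\theta t)\|\le\|x-J(x,t)\|.$$

*Proof.* Put $a=x-J(x,\theta t)$ and $b=x-J(x,t)$. Apply (2.3) to each of $J(x,\theta t)$ and $J(x,t)$, taking $z$ to be the other point. Adding and multiplying by $\theta t$, we obtain

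$$0\le\langle a-\theta b,\,b-a\rangle\le(\|a\|-\theta\|b\|)(\|b\|-\|a\|),$$

where the second inequality is Cauchy-Schwarz. So $\|a\|$ lies between $\theta\|b\|$ and $\|b\|$. $\square$

**Theorem 4.2.** *Let (A1)–(A3) hold and let $\Omega\ne\emptyset$. Then, in both Algorithm 3.1 and Algorithm 3.2, every linesearch stops and $(x^k)$ converges strongly to $P_\Omega(x^0)$.*

*Proof.* **Step 1** *Show that the linesearch stops at every $x\in\operatorname{dom}g$.*

Suppose that every $t_m=\sigma\theta^m$ is rejected, and put $\rho_m=\|x-J(x,t_m)\|$. Lemma 4.1 gives $\theta^m\rho_0\le\rho_m\le\rho_0$, so

$$\frac{\delta\rho_0}{\sigma}\le\frac{\delta\rho_m}{t_m}<\|\nabla f(J(x,t_m))-\nabla f(x)\|\qquad\forall m\ge0. \tag{4.1}$$

The points $J(x,t_m)$ are bounded, so the right side is bounded by (A3). Hence $\rho_m\to0$. By (A3) again, the right side tends to $0$, so $\rho_0=0$. Then (4.1) with $m=0$ reads $0<0$, a contradiction.

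**Step 2** *Show that $\|u^k\|/\alpha_k\to0$.*

In Section 3 the bound $\alpha_k\ge\alpha$ served only to obtain this limit in (3.6), so proving it finishes the proof. In particular, we already know that $(x^k)$ is bounded and that $u^k\to0$.

The limit is clear along the indices with $\alpha_k=\sigma$. At any other index the trial stepsize $\alpha_k/\theta$ was rejected. With $v^k=J(x^k,\alpha_k/\theta)$, Lemma 4.1 and the failure of (3.1) give

$$\|x^k-v^k\|\le\frac{\|u^k\|}{\theta},\qquad \frac{\|u^k\|}{\alpha_k}\le\frac{\|x^k-v^k\|}{\alpha_k}<\frac{\|\nabla f(v^k)-\nabla f(x^k)\|}{\theta\delta}.$$

If there are infinitely many such indices, then along them $x^k$ and $v^k$ stay in a bounded subset of $\operatorname{dom}g$ and $x^k-v^k\to0$. The last quotient therefore tends to $0$ by (A3). $\square$

## 5 Conclusions

For a solvable problem satisfying (A1) and (A2), every set $C_k$ and $Q_k$ built by the algorithms of [10] contains all points whose objective value is close enough to the minimum. When the stepsizes are bounded away from zero, this yields a Cauchy estimate for the iterates, and both convergence theorems of [10] follow without weak convergence. If (A3) also holds, the same conclusions are valid with no condition on the stepsizes. The algorithms themselves are unchanged, and we refer to [10] for numerical experiments.

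## References

[1] P.L. Combettes, V.R. Wajs, Signal recovery by proximal forward-backward splitting, Multiscale Modeling and Simulation 4 (4) (2005) 1168-1200.

[2] Y. Haugazeau, Sur les Inéquations Variationnelles et la Minimisation de Fonctionnelles Convexes, Thèse, Université de Paris, 1968.

[3] M.V. Solodov, B.F. Svaiter, Forcing strong convergence of proximal point iterations in a Hilbert space, Mathematical Programming 87 (2000) 189-202.

[4] H.H. Bauschke, P.L. Combettes, A weak-to-strong convergence principle for Fejér-monotone methods in Hilbert spaces, Mathematics of Operations Research 26 (2) (2001) 248-264.

[5] K. Nakajo, W. Takahashi, Strong convergence theorems for nonexpansive mappings and nonexpansive semigroups, Journal of Mathematical Analysis and Applications 279 (2) (2003) 372-379.

[6] W. Takahashi, Y. Takeuchi, R. Kubota, Strong convergence theorems by hybrid methods for families of nonexpansive mappings in Hilbert spaces, Journal of Mathematical Analysis and Applications 341 (1) (2008) 276-286.

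[7] Y. Su, M. Shang, D. Wang, Strong convergence of monotone CQ algorithm for relatively nonexpansive mappings, Banach Journal of Mathematical Analysis 2 (1) (2008) 1-10.

[8] H.H. Bauschke, J. Chen, X. Wang, A projection method for approximating fixed points of quasi nonexpansive mappings without the usual demiclosedness condition, arXiv:1211.1639 (2012).

[9] J.Y. Bello Cruz, T.T.A. Nghia, On the convergence of the forward-backward splitting method with linesearches, Optimization Methods and Software 31 (6) (2016) 1209-1238. Numbering as in arXiv:1501.02501.

[10] K. Kankam, N. Pholasa, P. Cholamjiak, Hybrid forward-backward algorithms using linesearch rule for minimization problem, Thai Journal of Mathematics 17 (3) (2019) 607-625.

[11] J.-P. Chancelier, A note on strong convergence to common fixed points of nonexpansive mappings in Hilbert spaces, arXiv:0909.3393 (2009).

[12] H.H. Bauschke, P.L. Combettes, Convex Analysis and Monotone Operator Theory in Hilbert Spaces, Springer, New York, 2011.
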